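\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rk}

\title{Multishot Capacity of Simple 3-Level Networks:\\ A Formula and an Undecidability Threshold}
\author{Claude}
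\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simple 3-level networks, in which relays read overlapping sets of source edges and an adversary corrupts up to $t$ source edges, the same ones in every round. We consider the limit of the multishot capacity as the number of rounds grows. If every relay has at least $2t$ private edges, which no other relay reads, we give a closed formula for this limit. It need not be an integer and can lie almost $t$ below the Singleton Cut-Set Bound. If every relay has at least $t$ private edges, a Hall-type condition decides in polynomial time whether the limit equals the indegree of the terminal. With $t-1$ private edges per relay, the same question is undecidable for every fixed $t\ge3$.
\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, the nodes between a source and its terminals may combine the packets they receive. If an adversary can corrupt any $t$ edges, the capacity over suitable large alphabets is the minimum cut minus $2t$, and it is attained by end-to-end coding~\cite{YC,SKK}. The picture changes when edges have unequal capacities~\cite{KHEA}, when nodes are attacked~\cite{KTT}, or when only some edges are vulnerable~\cite{RK,BKR}.

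For adversaries restricted to a set of vulnerable edges, Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BKR} showed that intermediate nodes may have to decode. Their Double Cut-Set Bound compares an arbitrary network with a \emph{simple 3-level network}, which is in turn compared with a 2-level network. Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS} carried both steps over to repeated uses of a network. They showed that the capacities of the Diamond and Butterfly Networks rise to the cut-set value against an adversary that keeps attacking the same edge, and asked for the multishot capacity of general $n$-level networks. The exact results in this line of work~\cite{BKR,CMRS,Kurz,HKKR} concern particular 2-level families and networks that reduce to them.

In this paper, we treat simple 3-level networks directly. Such a network is a single layer of relays, each reading a subset of the vulnerable source edges. Let $C_\infty$ be the limit of its $i$-shot capacity when the same $t$ edges are attacked in all rounds, and let $\mu$ be the indegree of the terminal. The behavior of $C_\infty$ depends on how many \emph{private} edges each relay has.
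\begin{enumerate}
\item With at least $2t$ private edges per relay, $C_\infty$ is given by a closed formula, for any number of relays and any pattern of overlaps (Theorem~\ref{thm:formula}).
\item With at least $t$ private edges per relay, $C_\infty=\mu$ if and only if a Hall-type condition holds (Theorem~\ref{thm:hall}).
\item With at least $t-1$ private edges per relay, no algorithm decides whether $C_\infty=\mu$, for any fixed $t\ge3$ (Theorem~\ref{thm:undec}).
\end{enumerate}
The main new tool is Lemma~\ref{lem:key}. It shows that a relay with $t$ parity checks, half of what correction requires, need not lose more information than if the corrupted symbols had been erased.

Our schemes compare inner products of integer vectors. This idea comes from the polytope codes of Kosut, Tong and Tse~\cite{KTT} and their Gram matrix version due to Fan, Kosut and Wagner~\cite{FKW}. The decoder of~\cite{FKW} discards a number of symbols that is quadratic in $t$, whereas our relays discard a subspace of dimension at most $t$. Our upper bounds use the conditionally independent copies of Zhang and Yeung~\cite{ZY98}. The closest hardness results are those of~\cite{HHLK,HLK}, which embed an arbitrary multiple-unicast network in an error correction problem. That reduction concerns a rate that is attained, as opposed to approached, and the embedded network may have any depth. We work with the limit and with one layer of coding nodes. We encode a matroid in a network, in the spirit of~\cite{DFZ}, and then apply a theorem of Yashfe~\cite{Yashfe}.

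The paper is organized as follows. Section~\ref{sec:example} gives an example and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:formula} proves the formula and the Hall-type criterion, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:concl} concludes, and two auxiliary proofs are given in the appendix.

\section{Motivating Example}\label{sec:example}

Consider the network in Figure~\ref{fig:ex}, where one dashed edge can be corrupted. Each relay reads four source edges, two of them private, and sends two symbols to the terminal.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=stealth,thick,
 v/.style={circle,draw,inner sep=0pt,minimum size=20pt},
 d/.style={circle,fill,inner sep=0pt,minimum size=5pt}]
\node[v] (S) at (0,0) {$S$};
\foreach \i in {1,...,6}{
 \node[d] (a\i) at (3,{2.1-0.6*\i}) {};
 \draw[->,dashed] (S)--(a\i);}
\node[v] (R1) at (6,0.9) {$R_1$};
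\node[v] (R2) at (6,-0.9) {$R_2$};
\node[v] (T) at (8.5,0) {$T$};
\foreach \i in {1,...,4} \draw[->] (a\i)--(R1);
\foreach \i in {3,...,6} \draw[->] (a\i)--(R2);
\foreach \r in {R1,R2}{
 \draw[->] (\r) to[bend left=12] (T);
 \draw[->] (\r) to[bend right=12] (T);}
\end{tikzpicture}
\caption{A network whose multishot capacity tends to $7/2$.}\label{fig:ex}
\end{figure}

The Singleton Cut-Set Bound~\cite{RK} equals $4$. The reduction to two levels in~\cite[Proposition~5.1]{CMRS} merges the relays and also gives $4$ in the limit. By Theorem~\ref{thm:formula}, the $i$-shot capacity tends to $7/2$.

The reason is a trade-off. A relay that forwards unchecked data also forwards the adversary's noise, which occupies part of its outgoing edges. A relay that checks its data needs redundancy on the source edges, and the two relays must pay for their checks separately. The optimal scheme checks one half of every packet and leaves the other half unchecked.

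\section{Network Decoding}\label{sec:prelim}

Throughout the paper, $t\ge1$ is an integer, $[n]=\{1,\dots,n\}$, and $x_B$ is the restriction of a word $x$ to the positions in $B$.

Following~\cite{BKR}, a \textbf{simple 3-level network} has one source $S$ and one terminal $T$, all paths from $S$ to $T$ have length $3$, the neighbors of $S$ have indegree $1$, and the neighbors of $T$ have outdegree $1$. The adversary may change the symbols on up to $t$ of the $n$ edges leaving $S$. The neighbors of $S$ may as well copy their input to all outgoing edges. Neighbors of $T$ that read the same source edges can then be grouped, which gives the following description.

\begin{definition}
We write $\mN=([N_1,\dots,N_m],[b_1,\dots,b_m])$ for the simple 3-level network with $m$ \textbf{relays}, where relay $j$ reads the source edges in its \textbf{view} $N_j\subseteq[n]$ and has $b_j\ge1$ edges to $T$. An edge of $N_j$ is \textbf{private} if it lies in no other view. For $J\subseteq[m]$ we let
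\[
N(J)=\bigcup_{j\in J}N_j,\qquad b(J)=\sum_{j\in J}b_j,\qquad s(J)=|N(J)|-b(J),
\]
and we let $\mu=b([m])$.
\end{definition}

A \textbf{network code} over an alphabet $\mA$ consists of maps $\mF_j:\mA^{N_j}\to\mA^{b_j}$. An outer code $\mC\subseteq\mA^n$ is \textbf{unambiguous} if every $x\in\mC$ can be recovered from $(\mF_j(y_{N_j}))_{j\in[m]}$ whenever $y$ differs from $x$ in at most $t$ positions. Let $M(q)$ be the largest size of such a code when $|\mA|=q$. The one-shot capacity is $C_1=\log_qM(q)$.

Two adversarial models for $i$ uses of the network are considered in~\cite{CMRS}. In Scenario~A.1 the attacked edges stay the same in all rounds, and in Scenario~A.2 they may change. As in the schemes of~\cite{CMRS} for Scenario~A.1, a node may process its $i$ rounds jointly. The \textbf{$i$-shot capacity} in Scenario~A.1 is therefore $C_i=\frac1i\log_qM(q^i)$. We define
\[
C_\infty=C_\infty(\mN,t)=\sup_{q\ge2}\ \log_qM(q)\le\mu .
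\]

\begin{lemma}\label{lem:limit}
In Scenario~A.1, $C_i\to C_\infty$ as $i\to\infty$, over every alphabet. In both scenarios, the $i$-shot capacity tends to $C_\infty$ as $q\to\infty$, uniformly in $i$.
\end{lemma}
\begin{proof}
The function $M$ is nondecreasing, and running two schemes side by side shows that $M(qq')\ge M(q)M(q')$. Thus $M(q)\ge M(q_0)^{\lfloor\log_{q_0}q\rfloor}$ for every $q_0\ge2$, which gives $\log_qM(q)\to C_\infty$. The $i$-shot capacity in Scenario~A.2 lies between $C_1$ and $C_i$.
\end{proof}

To prove $C_\infty\ge k$, it is enough to find, for infinitely many $q$, a scheme with $q^{k-o(1)}$ codewords in which the source edges use an alphabet of size $q^{1+o(1)}$ and relay $j$ has at most $q^{b_j+o(1)}$ possible outputs.

All our upper bounds rest on the next lemma. Entropies are taken to base $q$. If $\Theta$ is a function of $X$, a \textbf{copy of $X$ over $\Theta$} is a second sample $X'$ from the distribution of $X$ given $\Theta$, conditionally independent of $X$.

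\begin{lemma}\label{lem:conv}
Let $\mC$ be unambiguous with $\log_q|\mC|=\mu-\eps$. Let $X$ be uniform on $\mC$ and let $O_j=\mF_j(X_{N_j})$. The following hold for every relay $j$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a random word $Y$ differs from $X$ in at most $t$ positions, then $H(\mF_j(Y_{N_j})\mid X)\le\eps$.
\item If $Z\subseteq N_j$ and $|Z|\le t$, then $H(O_j\mid X_{N_j\setminus Z})\le\eps$.
\item If $W\subseteq N_j$ is a set of $2t$ private edges, then $X$ is a function of $X_{N_j\setminus W}$ and $(O_l)_{l\ne j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The word received by $T$ has entropy at most $\mu$ and determines $X$. Its entropy given $X$ is therefore at most $\eps$, which proves (a).

For (b), let $X'$ be a copy of $X$ over $X_{N_j\setminus Z}$, and obtain $Y$ from $X$ by replacing $X_Z$ with $X'_Z$. Then $Y_{N_j}=X'_{N_j}$, so $H(\mF_j(Y_{N_j})\mid X)=H(O_j\mid X_{N_j\setminus Z})$ and (a) applies.

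For (c), suppose that two codewords share the stated data. By corrupting one half of $W$ in the first and the other half in the second, the adversary gives relay $j$ the same input in both cases. No other relay is affected, so the two codewords are equal.
\end{proof}

\section{Multishot Capacity and Private Edges}\label{sec:formula}

In this section, we compute $C_\infty$ when every relay has $2t$ private edges. We give one scheme in which the relays check nothing and one in which they check everything, and then combine them.

In both schemes $q=\ell^\ell$ with $\ell\to\infty$. A word is an integer matrix $X$ with $n$ rows and $\ell$ columns, and its row $X_e$ is sent on edge $e$. The alphabet is $\{-c\ell,\dots,c\ell\}^\ell$ for a sufficiently large constant $c$, so it has size $q^{1+o(1)}$. The Gram matrix $XX^\top$ takes only $\ell^{O(1)}=q^{o(1)}$ values. Linear algebra is over $\R$, and $\col$ denotes the column space.

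\subsection{Relays without Parity Checks}

The first scheme needs no private edges.

\begin{proposition}\label{prop:nocheck}
Let $\mN$ be a simple 3-level network and let $s_{\min}=\min_{J\ne\emptyset}s(J)$. Then
\[
C_\infty(\mN,t)\ge\mu-\max\{t,\ 2t-s_{\min}\}.
\]
\end{proposition}
\begin{proof}
Let $k$ be the right-hand side, which we may assume is positive. Let $L$ be an integer $\mu\times n$ matrix that has, for each $j$, a block $L_j$ of $b_j$ rows supported on $N_j$. We regard $L_j$ as a $b_j\times N_j$ matrix. Choose the entries generically. By K\H{o}nig's theorem, the rank of each submatrix is then the least number of rows and columns that cover its support. Hence
\[
\rk L=\min_{J\subseteq[m]}\bigl(\mu+s(J)\bigr)\ge k+t .
\]
Similarly, the space $K_j=\{x\in\ker L: x_{N_j}=0\}$ has codimension $\min_{J\ni j}(\mu+s(J))\ge k+2t$. We can therefore choose a rational subspace $V\subseteq\R^n$ of dimension $k$ with
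\begin{equation}\label{eq:V}
V\cap(\ker L+\R^Z)=0\qquad\text{and}\qquad V\cap(K_j+\R^W)=0
\end{equation}
for all $j$ and all $Z,W\subseteq[n]$ with $|Z|\le t$ and $|W|\le2t$. Let the columns of $G$ be an integer basis of $V$. The outer code consists of the $q^k$ matrices $GU$ with $U\in[\ell]^{k\times\ell}$. Relay $j$ receives $Y_j=Y_{N_j}$ and sends $L_jY_j$ and $Y_jY_j^\top$.

Suppose that codewords $X,X'$, corrupted on sets $Z,Z'$ into $Y,Y'$, produce the same outputs. Let $\Delta=X-X'$ and fix $j$. If $(Y_j-Y_j')v=0$, then $(Y-Y')v\in K_j$. Thus $\Delta v\in V\cap(K_j+\R^{Z\cup Z'})=0$. It follows that the row space of $\Delta$ is contained in that of $Y_j-Y_j'$. Equality of the outputs also gives
\[
L_jY_j(Y_j-Y_j')^\top=L_jY_jY_j^\top-L_jY_j'(Y_j')^\top=0 .
\]
Hence $L_jY_j\Delta^\top=0$ for every $j$, that is, $LY\Delta^\top=0$. The columns of $X\Delta^\top$ now lie in $V\cap(\ker L+\R^Z)$, so $X\Delta^\top=0$ by~\eqref{eq:V}. By symmetry $X'\Delta^\top=0$. Therefore $\Delta\Delta^\top=0$ and $X=X'$.
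\end{proof}

\subsection{Relays with $t$ Parity Checks}

The previous scheme loses at least $t$ symbols, because the errors reach the terminal. We now show how a relay can keep them out without being able to correct them.

Let $N$ be a finite set with $|N|>t$, and let $\Phi\in\R^{t\times N}$ have all its $t\times t$ minors nonzero. For each $\Lambda\subseteq N$ of size $t+1$, Cramer's rule gives a vector $w_\Lambda\in\ker\Phi$ with support $\Lambda$. We call $\Phi$ \textbf{general} if, for all $I\subseteq N$ and all choices of $(t+1)$-sets $\Lambda_e\ni e$ for $e\in I$, no nonzero vector in the span of the $w_{\Lambda_e}$ vanishes on $I$. The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:general}
The matrix $(\mathrm{Id}_t\mid -A)$ is general for all $A$ outside the zero set of a nonzero polynomial. In particular, $A$ can be chosen with integer entries.
\end{lemma}

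\begin{lemma}\label{lem:key}
Let $\Phi$ be general. Let $X,X^1,\dots,X^p\in\R^{N\times\ell}$ have their columns in $\ker\Phi$ and have the same Gram matrix. Suppose that $Y$ agrees with $X$ outside a set $Z$ of rows, and differs from each $X^a$ in at most $t$ rows. Then no nonzero vector of $\sum_{a}\col(X^a-X)$ vanishes on $Z$.
\end{lemma}
\begin{proof}
Let $E=Y-X$ and $\Delta^a=X^a-X$. Choose a set $Z_a$ of exactly $t$ rows outside which $X^a$ agrees with $Y$, and let $I_a=Z\setminus Z_a$. Then $\Delta^a$ is supported on $I_a\cup Z_a$ and agrees with $E$ on $I_a$. Equality of the Gram matrices reads $X(\Delta^a)^\top=-\Delta^a(X^a)^\top$. Its column $e$ shows that
\begin{equation}\label{eq:sig}
XE_e^\top\in\col(\Delta^a)\qquad\text{for all }e\in I_a .
\end{equation}
Note that the vector on the left does not depend on $a$.

Let $I=\bigcup_aI_a\subseteq Z$. For $e\in I$ let $\Lambda_e=Z_a\cup\{e\}$, where $a$ is the first index with $e\in I_a$. Let $\Omega$ be the span of the vectors $w_{\Lambda_e}$. Since $\Phi$ is general, it suffices to show that $\col(\Delta^a)\subseteq\Omega$ for all $a$. We use induction on $a$.

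Let $B=I_a\cap\bigcup_{a'<a}I_{a'}$. By~\eqref{eq:sig} and the induction hypothesis, the columns of $XE_B^\top$ lie in $\col(\Delta^a)\cap\Omega$. Their restrictions to $B$ form the matrix $P=X_BE_B^\top$. As $X_B+E_B$ and $X_B$ have the same Gram matrix,
\[
P+P^\top=-E_BE_B^\top .
\]
Thus $Pv=0$ implies $E_B^\top v=0$, and $\rk P\ge\rk E_B$. The restriction of $\col(\Delta^a)$ to $B$ is $\col(E_B)$ and contains $\col(P)$, so it equals $\col(P)$.

Consequently, every vector of $\col(\Delta^a)$ is the sum of a vector of $\Omega$ and a vector $w\in\col(\Delta^a)$ that vanishes on $B$. This is also true when $B$ is empty. The vector $w$ lies in $\ker\Phi$ and is supported on $(I_a\setminus B)\cup Z_a$. By subtracting multiples of $w_{\Lambda_e}$ for $e\in I_a\setminus B$, we obtain a vector of $\ker\Phi$ supported on $Z_a$, which must be zero. Hence $w\in\Omega$.
\end{proof}

We record what the lemma provides in a form that also covers the nonlinear relays of Section~\ref{sec:undec}.

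\begin{definition}
Let $\mX$ be a set of words and let $B\subseteq[n]$. A relay \textbf{partially decodes} $B$ if there are maps $\psi_\tau$ on $\mX$, indexed by \textbf{states} $\tau$, with the following property. Whenever $X\in\mX$ is sent and a set $Z$ of at most $t$ edges is corrupted, the relay computes from its input a state $\tau$ and the value $\psi_\tau(X)$. Moreover, any two words of $\mX$ that have the same image under $\psi_\tau$ and agree on $Z$ also agree on $B$.
\end{definition}

The relay is not required to know $Z$.

\begin{corollary}\label{cor:partial}
Suppose that all $X\in\mX$ have the same Gram matrix and satisfy $\Phi X_{N_j}=0$, where $\Phi$ is general. Then relay $j$ partially decodes $N_j$ with $q^{o(1)}$ states.
\end{corollary}
\begin{proof}
The relay lists all restrictions to $N_j$ of words of $\mX$ that differ from its input in at most $t$ rows. The list contains the transmitted $X_{N_j}$. The state $\tau$ is the subspace of $\R^{N_j}$ spanned by the columns of all differences of listed matrices. It is spanned by at most $n$ integer vectors with entries $O(\ell)$, so there are $\ell^{O(1)}$ states. Let $\psi_\tau(X)$ be the sequence of columns of $X_{N_j}$ modulo $\tau$. The relay can read it off any member of the list.

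If two words have the same image under $\psi_\tau$ and agree on $Z$, the columns of their difference on $N_j$ lie in $\tau$ and vanish on $Z\cap N_j$. They are zero by Lemma~\ref{lem:key}.
\end{proof}

\begin{proposition}\label{prop:hash}
Let $\eta\ge0$. Suppose that for all large $\ell$ there is a nonempty set $\mX$ of words such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item each relay $j$ partially decodes a set $B_j$ with $q^{o(1)}$ states;
\item for each nonempty $J\subseteq[m]$, at most $|\mX|\,q^{-b(J)-t+\eta+o(1)}$ words of $\mX$ have any given restriction to $\bigcup_{j\in J}B_j$.
\end{enumerate}
Then $C_\infty(\mN,t)\ge\mu-\eta$.
\end{proposition}
\begin{proof}
Relay $j$ sends its state $\tau_j$ and $h_j(\tau_j,\psi_{\tau_j}(X))$, where the $h_j$ are independent, uniformly random functions with values in $[q^{b_j}]$.

Fix $X\in\mX$, a vector of states that can arise from $X$, and a corrupted set $Z$ that produces it. For $J\subseteq[m]$, consider the words $X'$ with $\psi_{\tau_j}(X')=\psi_{\tau_j}(X)$ exactly for $j\in J$. Among these, $X'_Z$ determines the restriction to $\bigcup_{j\in J}B_j$. Their number is thus at most $|\mX|\,q^{-b(J)+\eta+o(1)}$, a bound that is trivial for $J=\emptyset$. Each of them has the same hash values as $X$ with probability $q^{-\mu+b(J)}$.

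Now sum over $J$, the state vectors and $X$. For some choice of the $h_j$, at most $|\mX|^2q^{-\mu+\eta+o(1)}$ ordered pairs of words, equal pairs included, can produce the same word at $T$. By Tur\'an's theorem, $\mX$ contains an unambiguous code of size $q^{\mu-\eta-o(1)}$.
\end{proof}

We can now say when the adversary costs nothing in the limit.

\begin{theorem}\label{thm:hall}
Let $\mN$ be a simple 3-level network in which every relay has at least $t$ private edges. Then $C_\infty(\mN,t)=\mu$ if and only if
\begin{equation}\label{eq:hall}
s(J)\ge t\,(|J|+1)\qquad\text{for all nonempty }J\subseteq[m].
\end{equation}
\end{theorem}
\begin{proof}
Let $P_j$ be a set of $t$ private edges of relay $j$. We start with sufficiency. Let the rows outside $\bigcup_jP_j$ range freely over $[\ell]^\ell$, and put $X_{P_j}=A_jX_{N_j\setminus P_j}$ with an integer matrix $A_j$ as in Lemma~\ref{lem:general}. A fraction $q^{-|N(J)|+t|J|}\le q^{-b(J)-t}$ of these words agrees with a given one on $N(J)$. Let $\mX$ consist of those with the most frequent Gram matrix, which loses a factor $q^{o(1)}$. Corollary~\ref{cor:partial} and Proposition~\ref{prop:hash} give $C_\infty=\mu$.

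It remains to show necessity. We use the notation of Lemma~\ref{lem:conv}. Fix $J\neq\emptyset$, let $B=N(J)\setminus\bigcup_{j\in J}P_j$, and choose $Z\subseteq B$ of size $\min\{t,|B|\}$. Let $X'$ be a copy of $X$ over $\Theta=X_{B\setminus Z}$. The adversary replaces $X_Z$ by $X'_Z$. Let $O_j'$ be the resulting output of relay $j\in J$. This relay would have the same input if $X'$ were sent and $X'_{P_j}$ were replaced by $X_{P_j}$. By conditional independence and two applications of Lemma~\ref{lem:conv}(a),
\[
H(O'_j\mid\Theta)=H(O'_j\mid X)+I(O'_j;X\mid\Theta)\le H(O'_j\mid X)+H(O'_j\mid X')\le2\eps .
\]
Since $T$ recovers $X$, we have $\mu-\eps\le|B\setminus Z|+2|J|\eps+\mu-b(J)$. If $C_\infty=\mu$, then $\eps$ can be arbitrarily small, and $1\le b(J)\le|B\setminus Z|$. Hence $|Z|=t$ and $b(J)\le|N(J)|-t|J|-t$.
\end{proof}

Minimizing $s(J)-t|J|$ over the sets $J$ that contain a given relay is a minimum cut problem. Condition~\eqref{eq:hall} can therefore be checked in polynomial time.

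\subsection{The Capacity Formula}

\begin{theorem}\label{thm:formula}
Let $\mN$ be a simple 3-level network in which every relay has at least $2t$ private edges. Then
\[
C_\infty(\mN,t)=\mu-\max_{\emptyset\ne J\subseteq[m]}\ \max\left\{0,\ \ 2t-s(J),\ \ t-\frac{s(J)-t}{|J|}\right\}.
\]
\end{theorem}
\begin{proof}
Write the right-hand side as $\mu-\lambda$. We start with the upper bound, in the notation of Lemma~\ref{lem:conv}. Fix $j\in J$ and a set $W$ of $2t$ private edges of relay $j$. By part (c), $X$ is determined by $X_{N(J)\setminus W}$ and the outputs of the relays outside $J$. Thus $\mu-\eps\le|N(J)|-2t+\mu-b(J)$, that is, $\eps\ge2t-s(J)$.

Next, remove from $N(J)\setminus W$ a further $t$ private edges of each relay $l\in J\setminus\{j\}$. By part (b), each such $O_l$ has entropy at most $\eps$ given the symbols on the remaining edges. Part (c) now gives
\[
\mu-\eps\le|N(J)|-2t-(|J|-1)(t-\eps)+\mu-b(J),
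\]
that is, $\eps\ge t-(s(J)-t)/|J|$. Hence $\eps\ge\lambda$.

It remains to show the lower bound. If $\lambda\ge t$, it follows from Proposition~\ref{prop:nocheck}, because $\lambda\ge2t-s_{\min}$. If $\lambda=0$, it follows from Theorem~\ref{thm:hall}. Assume $0<\lambda<t$. By the definition of $\lambda$,
\begin{equation}\label{eq:lam}
s(J)\ge t+(t-\lambda)|J|\qquad\text{for all }J\ne\emptyset .
\end{equation}
Choose a positive integer $\kappa$ such that $\kappa_1=\kappa\lambda/t$, $\kappa_0=\kappa-\kappa_1$ and $\kappa_0\lambda$ are integers. Note that $\kappa_0\lambda=\kappa_1(t-\lambda)$. Let
\[
b_j^0=\kappa_0\max\{b_j-\lambda,0\},\qquad b_j^1=\kappa b_j-b_j^0\le\kappa_1(b_j+t-\lambda).
\]
For $\nu\in\{0,1\}$, obtain $\mN^\nu$ from $\mN$ by replacing each source edge with $\kappa_\nu$ edges and giving relay $j$ exactly $b_j^\nu$ outputs. Relays with no outputs are deleted, as are unread edges. If nothing remains of $\mN^0$, its capacity is taken to be $0$. Schemes for the two networks over $\mA$, run side by side, form a scheme for $\mN$ over $\mA^\kappa$. Therefore
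\[
\kappa\,C_\infty(\mN,t)\ge C_\infty(\mN^0,\kappa_0t)+C_\infty(\mN^1,\kappa_1t).
\]
By~\eqref{eq:lam}, the functions $s^0$ and $s^1$ of these networks satisfy, for nonempty sets of their relays,
\[
s^0(J)=\kappa_0\bigl(s(J)+\lambda|J|\bigr)\ge\kappa_0t(|J|+1),\qquad
s^1(J)\ge\kappa_1\bigl(s(J)-(t-\lambda)|J|\bigr)\ge\kappa_1t .
\]
Theorem~\ref{thm:hall} gives $C_\infty(\mN^0,\kappa_0t)=\sum_jb_j^0$, and Proposition~\ref{prop:nocheck} gives $C_\infty(\mN^1,\kappa_1t)\ge\sum_jb^1_j-\kappa_1t$. The sum is at least $\kappa\mu-\kappa_1t=\kappa(\mu-\lambda)$.
\end{proof}

\begin{remark}
The first two terms in the formula give the Singleton Cut-Set Bound. The third is the price of checking at several relays. For example, take $m$ relays, each with $2t$ private edges and $2t$ outputs, that all read $2t$ further common edges. Then $s(J)=2t$ for all $J\neq\emptyset$, and
\[
C_\infty=\mu-t+\frac tm .
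\]
The Singleton Cut-Set Bound and the limiting capacity of the associated 2-level network both equal $\mu$. Figure~\ref{fig:ex} is the case $t=1$, $m=2$.
\end{remark}

\section{Undecidability with $t-1$ Private Edges}\label{sec:undec}

In this section, we show that one private edge fewer than in Theorem~\ref{thm:hall} makes the question undecidable for $t\ge3$. The idea is that a relay with $t-1$ private edges must find one of its $t$ checks on shared edges, so the checks of different relays have to be compatible.

For a finite set $U$, let $\overline{\Gamma^*_U}$ be the closure of the set of functions $B\mapsto H(X_B)$, where $(X_e)_{e\in U}$ are finite random variables and entropy is measured in bits. It is a convex cone~\cite{ZY97}. It therefore contains all functions $B\mapsto H(X_B\mid\Xi)$, in any base. A matroid on $U$ is \textbf{almost entropic} if its rank function lies in $\overline{\Gamma^*_U}$. We use the following result in the form in which it is proved. The matroids in its proof are partial Dowling geometries of rank $3$; see~\cite[Theorem~1, Construction~24 and Sections~6 and~7]{Yashfe}.

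\begin{theorem}[Yashfe~\cite{Yashfe}]\label{thm:yashfe}
No algorithm decides whether a given finite loopless matroid of rank $3$ is almost entropic.
\end{theorem}

\subsection{The Network of a Matroid}

Let $\mM$ be a loopless matroid on $U$ with rank function $\rho$ and rank $r\ge1$, and let $t\ge\max\{r,2\}$. The network $\mN(\mM,t)$ has one source edge for each element of $U$. For each circuit $\Gamma$ and each $v\in\Gamma$, fix some $u\in\Gamma\setminus\{v\}$ and add a \textbf{module}. Its \textbf{root} $Q$ consists of $\Gamma\setminus\{u,v\}$ and enough new source edges, called \textbf{fillers}, to make $|Q|=t$. There is at least one filler, since $|\Gamma|\le r+1$. The module has the following relays.
\begin{itemize}
\item The \textbf{anchor} reads $Q$ and $2t$ private edges. It has $t$ outputs.
\item For each $a\in[2t]$, a \textbf{guard} reads $Q$, two new edges $p_a,p'_a$, and $t-1$ private edges. It has one output.
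\item The \textbf{gate} reads $Q$, $u$, $v$, all the edges $p_a,p_a'$, and $t-1$ private edges. It has one output.
\end{itemize}
Let $k$ be the number of modules and $F$ the set of all fillers, so that $|F|\ge k$. One last relay, the \textbf{collector}, reads $U$, $F$ and $2t$ private edges, and has $r+|F|-k$ outputs. Altogether,
\[
\mu=r+|F|+3tk .
\]
We will prove that $C_\infty=\mu$ if and only if $\mM$ is almost entropic.

\begin{proposition}\label{prop:sound}
If $C_\infty(\mN(\mM,t),t)=\mu$, then $\mM$ is almost entropic.
\end{proposition}
\begin{proof}
We use the notation of Lemma~\ref{lem:conv}, with $\eps$ arbitrarily small. Fix a module. By part (c) applied to its anchor, $X$ is determined by $X_Q$ and the outputs of all other relays. These are $\mu$ symbols in total, so each has entropy at least $1-\eps$ given all the rest.

Let $O_a$ be the output of guard $a$, and let $e\in\{p_a,p_a'\}$. Part (b) gives $H(O_a\mid X_e,X_Q)\le\eps$. Hence
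\[
H(X_e\mid O_a,X_Q)=H(X_e\mid X_Q)+H(O_a\mid X_e,X_Q)-H(O_a\mid X_Q)\le2\eps .
\]
Let $\Theta=(X_Q,O_1,\dots,O_{2t})$, and let $O$ be the output of the gate. The symbols on the $4t$ edges $p_a,p'_a$ have joint entropy at most $8t\eps$ given $\Theta$. Applying part (b) to the private edges of the gate together with $v$, and then together with $u$, we get
\begin{equation}\label{eq:gate}
H(O\mid X_u,\Theta)\le(8t+1)\eps,\qquad H(O\mid X_v,\Theta)\le(8t+1)\eps .
\end{equation}
Since $H(O\mid\Theta)\ge1-\eps$, the same identity as above gives $H(X_v\mid O,\Theta)\le(8t+2)\eps$. Therefore
\begin{equation}\label{eq:circ}
H(X_v\mid X_u,\Theta)\le(16t+3)\eps .
\end{equation}

Let $\Xi$ consist of $X_F$ and the outputs of the guards of all modules. Put $h(B)=H(X_B\mid\Xi)$ for $B\subseteq U$, so that $h\in\overline{\Gamma^*_U}$. By part (c) applied to the collector, $X$ is determined by $X_U$, $\Xi$ and the outputs of the anchors and gates. With~\eqref{eq:gate}, this gives
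\[
\mu-\eps\le h(U)+(|F|+2tk)+tk+k(8t+1)\eps .
\]
Thus, for some $\delta=O(\eps)$, we have $h(U)\ge r-\delta$ and, by~\eqref{eq:circ}, $h(\Gamma)-h(\Gamma\setminus\{v\})\le\delta$ for all circuits $\Gamma$ and all $v\in\Gamma$. Also $h(\{e\})\le1$ for all $e\in U$.

Let $B\subseteq U$. Choose a basis $B_0$ of $B$ and extend it to a basis $B_1$ of $\mM$. Using fundamental circuits and submodularity, we obtain
\[
h(B)\le h(B_0)+|U|\delta\le\rho(B)+|U|\delta,\qquad
r-\delta\le h(B_1)+|U|\delta\le h(B)+r-\rho(B)+|U|\delta .
\]
Hence $h\to\rho$ as $\eps\to0$.
\end{proof}

For the other direction we need a standard consequence of the method of types, proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:types}
Let $\mM$ be almost entropic and let $\eta>0$. For all large $q$ there is a set $\mD\subseteq[q]^U$ with $|\mD|\ge q^{r-\eta}$ on which $x_v$ is a function of $x_{\Gamma\setminus\{v\}}$, for all circuits $\Gamma$ and all $v\in\Gamma$.
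\end{lemma}

\begin{proposition}\label{prop:complete}
If $\mM$ is almost entropic, then $C_\infty(\mN(\mM,t),t)=\mu$.
\end{proposition}
\begin{proof}
Fix $\eta>0$, let $q=\ell^\ell$, and identify $[q]$ with $[\ell]^\ell$. We verify the hypotheses of Proposition~\ref{prop:hash}.

\emph{The words.} Let $X_U$ range over the set $\mD$ of Lemma~\ref{lem:types}. The following edges are \textbf{free} and carry arbitrary elements of $[\ell]^\ell$: the fillers, the edges $p_a$, and $t$ of the private edges of each anchor and of the collector. The private edges of a gate carry copies of $X_u$. Every other relay $j$ has a set $P_j$ of exactly $t$ edges still unassigned. We put $X_{P_j}=A_jX_{N_j\setminus P_j}$ with an integer matrix $A_j$ as in Lemma~\ref{lem:general}.

For guard $a$, one of these equations has the form $X_{p'_a}-\alpha_aX_{p_a}=g_aX_Q$, with a row vector $g_a$. By avoiding the zeros of one more polynomial, we ensure that in each module any $t$ of the $3t$ vectors given by $g_1,\dots,g_{2t}$ and the rows of $\mathrm{Id}_t$ are linearly independent. Let $\mX$ consist of the resulting words with the most frequent Gram matrix.

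\emph{Partial decoding.} By Corollary~\ref{cor:partial}, each relay other than a gate partially decodes $B_j=N_j$. We claim that a gate partially decodes $B_j=Q\cup\{u,v\}$. From its input $Y$ it forms the $3t$ rows $Y_Q$ and $Y_{p'_a}-\alpha_aY_{p_a}$. They encode $X_Q$ in a code of minimum distance $2t+1$, with at most $t$ errors. The gate thus recovers $X_Q$.

Consider the $t+1$ edges given by $u$, $v$ and the private edges of the gate. As $\Gamma$ is a circuit, $X_Q$ and the true symbol on any one of these edges determine the true symbols on all of them. At least one of them is uncorrupted. So if the $t+1$ received symbols and $X_Q$ extend to a word of $\mX$, all of them are correct, and the gate uses $\psi(X)=(X_Q,X_u,X_v)$. Otherwise one of these edges is corrupted, and it uses $\psi(X)=X_Q$. Both states have the required property.

\emph{Counting.} For $J\neq\emptyset$ let $B=\bigcup_{j\in J}B_j$, and let $d$ be the sum of $\rho(B\cap U)$ and the number of free edges in $B$. A word of $\mD$ is determined by its restriction to a basis, so at most $q^{r-\rho(B\cap U)}$ words of $\mD$ have a given restriction to $B\cap U$. Hence at most $|\mX|\,q^{-d+\eta+o(1)}$ words of $\mX$ have a given restriction to $B$. It remains to show that $d\ge b(J)+t$.

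Let $\beta$ be the total number of outputs of the anchors and guards in $J$. These relays contribute $\beta$ free edges that are not fillers. If the collector is in $J$, then $d\ge\beta+r+|F|+t$ and $b(J)\le\beta+r+|F|$.

Otherwise, let $J$ meet $z\ge1$ modules, so that $B$ contains their roots. Each root contains a filler, and its part in $U$ is independent. Counting one root in full and one filler from each of the others gives $d\ge\beta+t+z-1$. This suffices if $J$ contains no gate. If it contains a gate, we count in full the root of that gate. Since $\Gamma\setminus\{v\}$ is independent, $u$ adds one to the rank. Then $d\ge\beta+t+z\ge b(J)+t$.

Proposition~\ref{prop:hash} gives $C_\infty\ge\mu-\eta$ for every $\eta>0$.
\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{thm:undec}
Fix $t\ge3$. No algorithm decides whether $C_\infty(\mN,t)=\mu$, given a simple 3-level network $\mN$ in which every relay has at least $t-1$ private edges.
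\end{theorem}
\begin{proof}
For a loopless matroid $\mM$ of rank $3$, the network $\mN(\mM,t)$ can be computed from $\mM$, and each of its relays has at least $t-1$ private edges. The result follows from Propositions~\ref{prop:sound} and~\ref{prop:complete} and Theorem~\ref{thm:yashfe}.
\end{proof}

In particular, no upper bound that an algorithm outputs as a rational number can equal $C_\infty$ on all simple 3-level networks. The theorem concerns exact equality, and does not exclude computing $C_\infty$ to a prescribed precision.

\section{Conclusion}\label{sec:concl}

We studied the limiting multishot capacity of simple 3-level networks, the class to which the Multishot Double Cut-Set Bound of~\cite{CMRS} leads. Table~\ref{tab} summarizes the results. By Lemma~\ref{lem:limit}, they apply to Scenario~A.1 over every alphabet as the number of rounds grows, and to Scenario~A.2 as the alphabet grows.

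\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Private edges per relay & Range of $t$ & Statement & Result\\ \hline
at least $2t$ & $t\ge1$ & closed formula for $C_\infty$ & Theorem~\ref{thm:formula}\\ \hline
at least $t$ & $t\ge1$ & $C_\infty=\mu$ if and only if~\eqref{eq:hall} & Theorem~\ref{thm:hall}\\ \hline
at least $t-1$ & $t\ge3$ & $C_\infty=\mu$ is undecidable & Theorem~\ref{thm:undec}\\ \hline
\end{tabular}
\caption{Limiting multishot capacity of simple 3-level networks.}\label{tab}
\end{table}

We leave open the value of $C_\infty$ when relays have between $t$ and $2t-1$ private edges, the decidability of $C_\infty=\mu$ for $t\in\{1,2\}$, and Scenario~A.2 over a fixed alphabet.

\appendix
\section{Some proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
The entries of $w_\Lambda$ are signed $t\times t$ minors of $\Phi$. For each family $(\Lambda_e)_{e\in I}$ with $e\in\Lambda_e$, let $D$ be the determinant of the $I\times I$ matrix $W$ whose columns are the restrictions of the $w_{\Lambda_e}$ to $I$. It is a polynomial in $\Phi$. Let $f$ be the product of all $t\times t$ minors of $\Phi$ and all those $D$ that are not identically zero.

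Suppose that $f(\Phi)\ne0$, and consider a family $(\Lambda_e)_{e\in I}$. After passing to a subfamily with the same span, we may assume that the $w_{\Lambda_e}$ are linearly independent. It suffices to show that $D(\Phi)\ne0$. Extend these vectors to a basis of $\ker\Phi$, and add $\xi$ to entry $e$ of $w_{\Lambda_e}$ for each $e\in I$. For small $\xi$, the new basis spans the kernel of a matrix $\Phi'$ whose $t\times t$ minors are all nonzero. The perturbed vectors are still supported on the sets $\Lambda_e$, so they are nonzero multiples of the vectors $w_{\Lambda_e}$ of $\Phi'$. Their restrictions to $I$ form the matrix $W+\xi\,\mathrm{Id}$, which is invertible for all but finitely many $\xi$. Thus $D$ is not identically zero, and $D(\Phi)\ne0$. This shows that $\Phi$ is general.

Multiplying $\Phi$ on the left by an invertible matrix multiplies $f$ by a power of its determinant. Hence $f(\mathrm{Id}_t\mid-A)$ is a nonzero polynomial in $A$.
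\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Choose finite random variables with rational probabilities whose joint entropies, in bits, are within $\delta$ of $\rho$. Let $\nu$ be a large multiple of the denominators, and let $\mathcal T$ be the joint type class of length $\nu$. By the usual estimates for types~\cite[Chapter~2]{CK}, we have $|\mathcal T|\ge2^{\nu(r-\delta)-o(\nu)}$, and each component $x_e$ takes at most $2^{\nu(1+\delta)}$ values on $\mathcal T$. Moreover, for each of the $k$ pairs $(\Gamma,v)$, the component $x_v$ takes at most $2^{2\delta\nu}$ values once $x_{\Gamma\setminus\{v\}}$ is given.

Number these values. This assigns $k$ indices to every word of $\mathcal T$. Let $\mD$ be the set of words with the most frequent vector of indices. All the required dependencies hold on $\mD$, and $|\mD|\ge2^{\nu(r-(2k+1)\delta)-o(\nu)}$. Given a large $q$, take the largest admissible $\nu$ with $2^{\nu(1+\delta)}\le q$, and relabel the values of each component by elements of $[q]$. If $\delta$ is small enough in terms of $\eta$ and $\mM$, then $|\mD|\ge q^{r-\eta}$.
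\end{proof}

\end{document}
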